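# The Price of Sufficient Descent: Optimal Acceleration under a Per-Step Descent Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer ACMo of Huang et al. rescales its momentum so that every step decreases the current loss. With exact gradients, its steps satisfy $f(\theta_t)-f(\theta_{t+1})\ge\sigma\|\nabla f(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|$, where $\sigma$ tends to zero as the momentum parameter tends to one. We determine how much acceleration this guarantee permits. Consider smooth strongly convex problems of condition number $\kappa$ in arbitrary dimension, and deterministic methods that evaluate gradients at their iterates and function values anywhere. For $\sigma=\kappa^{-a}$ with any fixed $a>0$, the optimal number of steps for a tenfold reduction of the error is $\kappa^{e(a)+o(1)}$, where

$$e(a)=\frac12\sum_{i\ge0}\Big(4^{-i}-\frac{4a}{3}\big(1-4^{-i}\big)\Big)_+ .$$

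Nesterov's exponent $1/2$ is therefore attainable exactly when $a\ge1/4$. The optimal exponent has infinitely many breakpoints, at $a=\frac14,\frac1{20},\frac1{84},\dots$

## 1 Introduction

Momentum speeds up gradient descent, but a momentum step can increase the loss. Huang et al. [1] prevent this by keeping the momentum term shorter than the current gradient. Their derivation of ACMo rests on three relations:

$$\theta_{t+1}=\theta_t-\frac{g_t+\hat g_t}{L_t},\qquad \|\hat g_t\|\le\beta\|g_t\|,\qquad f(\theta_t)-f(\theta_{t+1})\ge\frac{\|g_t\|^2-\|\hat g_t\|^2}{2L_t}.\tag{1}$$

Here $f$ is the current batch loss, $g_t=\nabla f(\theta_t)$, and $\hat g_t$ is a rescaled moment. We study full batches, so that noise plays no role. Since $L_t\|\theta_{t+1}-\theta_t\|\le\|g_t\|+\|\hat g_t\|$, the relations (1) imply

$$f(\theta_t)-f(\theta_{t+1})\ge\sigma\,\|\nabla f(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|\tag{2}$$

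with $\sigma=(1-\beta)/2$. We call a step satisfying (2) a *$\sigma$-descent step*.

One could try to improve ACMo with a better moment, more memory, a line search for $L_t$, or a value of $\beta$ close to one. Any such variant that retains (1) also retains (2). *How fast can a method be if all its steps are $\sigma$-descent steps?*

We answer this question for deterministic methods on smooth strongly convex functions, for $\sigma=\kappa^{-a}$ and up to factors $\kappa^{o(1)}$.

- We prove that $\kappa^{e(a)-o(1)}$ steps are necessary in high dimension. The bound allows arbitrary directions, memory and function-value searches, provided gradients are evaluated only at iterates.
- We construct a method with nested first moments that needs $\kappa^{e(a)+o(1)}$ steps and $O(\log\kappa)$ function values per step.
- We deduce that no method in this class that obeys (1) reaches Nesterov's exponent when $1-\beta=\kappa^{-a}$ with $a<1/4$.

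**Notations.** Norms are Euclidean, $(\cdot)_+$ acts coordinatewise, and $f^*=\min f$. A *minorant* is an affine function $\ell\le f$, and $\ell_x$ is the tangent of $f$ at $x$. For $K>1$, define

$$\Phi_K(z)=1\quad(z\le1),\qquad \Phi_K(z)=\sqrt z\;\Phi_K(z^{1/4}/K)\quad(z>1).$$

Unrolling the recursion gives $\Phi_{\kappa^a}(\kappa)=\kappa^{e(a)}$. For $z\ge1$, $\log\Phi_K$ is continuous and piecewise linear in $\log z$, with slopes in $[1/2,2/3)$. Hence $\Phi_K(z)$ increases and $\Phi_K(z)/z^{2/3}$ decreases.

## 2 Related Work

**Descent Conditions** Inequality (2) is the primary descent condition of Absil, Mahony and Andrews [2]. It also follows from an angle condition combined with Armijo's rule. Sharp rates for gradient-related directions appear in [3, 4]. These concern the worst admissible direction, so they do not limit a method that chooses its directions well.

**Limits of Acceleration** Without (2), the optimal complexity is of order $\sqrt\kappa$ [5, 6], and monotonicity alone does not prevent acceleration [7]. For gradient descent with predetermined step sizes, the silver rate [8] was shown to be optimal through a recent sequence of lower bounds [9, 10, 11]. Adaptive step sizes can beat that rate [12]. Those lower bounds fix the schedule in advance and exclude momentum, while ours allows both adaptivity and momentum.

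**Borrowed Techniques** Our lower bound uses Nemirovski's maximum function [5], smoothed in the spirit of [13], and the standard resisting rotation [14]. Our method aggregates minorants as in conjugate subgradient methods [15]. Its certificates resemble inexact proximal criteria [16], and its use of an inner solver resembles Catalyst [17]. The new elements are the recursive hard instance and the matching nested analysis.

## 3 The Nested Moment Method

We first explain the exponent informally and then state the method. The smoothness constant is $1$.

### 3.1 A Long Step Leaves a Smaller Problem Behind

This subsection is only motivation. Picture a valley of slope $1$ and length $\kappa$. An accelerated method crosses it in $\sqrt\kappa$ steps of length $\sqrt\kappa$. The valley can turn by an angle $\kappa^{-1/4}$ into a new dimension at every step, because the squared angles then sum to one. Each step therefore ends at distance $\kappa^{1/4}$ from the valley floor.

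Suppose the wall there has slope somewhat above $1/\sigma$. Then (2) forbids moving along the valley until the method has descended the wall. This descent is a problem of the same kind, with length-to-slope ratio $\sigma\kappa^{1/4}$. Solving it after each of the $\sqrt\kappa$ long steps gives the recursion for $\Phi_{1/\sigma}$.

### 3.2 Nested Moments Preserve Sufficient Descent

Consider a path of $\sigma$-descent steps from $y$ to $x$. A *certificate* for it consists of a weight $\alpha\ge0$, a minorant $\ell$ and a defect $\delta\ge0$ such that

$$\alpha\big(f(x)-\ell(z)\big)\le\tfrac12\|y-z\|^2-\tfrac12\|x-z\|^2+\delta\quad\text{for all }z.\tag{3}$$

Certificates of consecutive paths combine by adding weights and defects and taking the weighted average of the minorants. This is valid because $f$ does not increase along the paths.

Put $r=\|x-y\|$. The path is a *$(\lambda,C)$-leap* if it begins with a unit gradient step and has a certificate with

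$$\alpha\le C\lambda,\qquad\delta\le r^2/4,\qquad\|\nabla f(x)\|\le8r/\lambda.\tag{4}$$

A leap imitates a gradient step of size $\lambda$. Its *report* is the minorant

$$\bar\ell=\frac{\alpha\ell+(\lambda/64)\,\ell_x}{\alpha+\lambda/64}.$$

The algorithm builds long leaps from shorter ones. It uses $w=\kappa^\varepsilon$ for a small $\varepsilon>0$, and constants $C_1,\gamma$ specified in Appendix B.1.

> **Algorithm 1.** Both procedures move the current point $x$.
>
> **Leap$(\lambda)$**
> 1. If $\lambda\le w^{12}$, take $\lceil\lambda\rceil$ unit gradient steps and return.
> 2. Take $\Lambda=\lceil w^{12}\rceil$ unit gradient steps. Let $R$ be the distance between the start and the end.
> 3. While $\Lambda<\lambda$: run Stage$(\Lambda,2R/\Lambda)$, replace $R$ by the displacement of this stage if that is larger, and double $\Lambda$.
>
> **Stage$(\Lambda,G)$**
> 1. Set $\lambda=\max\{1,\sigma\Lambda^{1/4}\}$, $s=\sqrt\Lambda/w^2$, $M=ws^2/\lambda$, $n=\lceil C_1\Lambda/s\rceil$ and $\ell=\ell_x$. The moment is $p=\nabla\ell$.
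> 2. Repeat the following round $n$ times, stopping early if $\|p\|\le\gamma G$.
>    - If $2\sigma\|\nabla f(x)\|>\|p\|$, set $u=0$ and call the round *paused*.
>    - Otherwise obtain $u\in[0,s]$ from the line search of Lemma A.2. The round is *full* if $u=s$ and *blocked* if $u<s$.
>    - Move to $y=x-up$ and run Leap$(\lambda)$, with report $\bar\ell$.
>    - Put $\nu=u/M$. Put $\nu'=1/(ws)$ in a blocked round and $\nu'=0$ otherwise.
>    - Replace $\ell$ by $\ell+\nu(\bar\ell-\ell)+\nu'(\ell_y-\ell)$.
> 3. Run Leap$(\Lambda/w)$.

## 4 Theoretical Results

We state the model first. All proofs are in the appendices.

**Assumption 1.** The objective is $1$-smooth and $(1/\kappa)$-strongly convex on a Euclidean space of arbitrary finite dimension.

**Assumption 2.** The method is deterministic, knows $\kappa$ and $\sigma$, and starts at $\theta_0=0$. It receives $f$ and $\nabla f$ at each iterate. Between iterates it may request at most $q$ function values at arbitrary points, where $q$ may depend on $\kappa$ and $\sigma$ but not on the dimension.

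**Assumption 3.** On every objective satisfying Assumption 1, every step satisfies (2).

Let $T(\kappa,\sigma)$ be the least $T$ for which some such method guarantees $f(\theta_T)-f^*\le(f(\theta_0)-f^*)/10$ on all these objectives.

**Theorem 4.1.** *Under Assumptions 1–3, for every fixed $a>0$,*

$$T(\kappa,\kappa^{-a})=\kappa^{e(a)+o(1)}\qquad(\kappa\to\infty).$$

*The upper bound holds with $q=O(\log\kappa)$.*

The first pieces of the exponent are as follows.

| Range of $a$ | $e(a)$ |
|---|---|
| $a\ge1/4$ | $1/2$ |
| $1/20\le a\le1/4$ | $5/8-a/2$ |
| $1/84\le a\le1/20$ | $21/32-9a/8$ |
| $1/340\le a\le1/84$ | $85/128-57a/32$ |

The $i$-th breakpoint is $3/(4^{i+1}-4)$, and $e(a)\to2/3$ as $a\to0$. At each breakpoint, both the method and the hard instance gain a level of recursion.

**Corollary 4.2.** *Suppose Assumptions 1 and 2 hold, and let $\beta=1-\kappa^{-a}$ for a fixed $a>0$. Require every step to satisfy (1), with $L_t>0$ and $\hat g_t$ otherwise unrestricted. Then a tenfold reduction of the error needs $\kappa^{e(a)-o(1)}$ steps in the worst case, and $\kappa^{e(a/2)+o(1)}$ steps suffice.*

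The bounds in the corollary do not match in general, because converting (2) back into (1) squares the parameter.

## 5 Conclusion

We determined the optimal complexity exponent of deterministic $\kappa^{-a}$-descent methods for every $a>0$. The descent guarantee behind ACMo costs nothing in the exponent when $a\ge1/4$, and costs an explicit polynomial factor otherwise. Our adversary is adaptive, so we make no claim about randomized methods. Closing the gap in Corollary 4.2 also remains open.

## References

[1] X. Huang, R. Xu, H. Zhou, Z. Wang, Z. Liu, L. Li. ACMo: Angle-calibrated moment methods for stochastic optimization. arXiv:2006.07065.

[2] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[3] E. de Klerk, F. Glineur, A. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. arXiv:1606.09365.

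[4] A. Uschmajew, B. Vandereycken. A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. arXiv:2106.08020.

[5] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.*, 2021.

[8] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

[9] J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[10] K. Liu, Y. Ye. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873.

[11] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

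[12] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[13] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[15] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study*, 1975.

[16] M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.

[17] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

## A Auxiliary Lemmas

In the first three lemmas, $f$ is convex and $1$-smooth, and $\sigma\le1/2$. Both sides of (3) are affine in $z$. Thus (3) is equivalent to $\alpha\nabla\ell=y-x$ together with its case $z=y$.

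**Lemma A.1.** *A run of $k\ge1$ unit gradient steps with displacement $r$ satisfies (2), has a certificate of weight $k$ and defect $0$, and ends with gradient norm at most $2r/k$.*

*Proof.* A step from $y$ decreases $f$ by at least $\|\nabla f(y)\|^2/2$. This gives (2) and the certificate $(1,\ell_y,0)$. By cocoercivity, gradient norms do not increase, which settles $k=1$. For $k\ge2$, sum the one-step certificates at $z=x_k$:

$$\frac{r^2}2\ge\sum_{t=1}^k\big(f(x_t)-f(x_k)\big)\ge\frac{k(k-1)}4\|\nabla f(x_k)\|^2.\qquad∎$$

**Lemma A.2.** *Given $x$, a minorant $\ell$ with slope $p$, and $s\ge1$, one can use $O(\log 2s)$ function values to find $u\in[0,s]$ such that $y=x-up$ satisfies*

$$f(y)\le f(x)-\tfrac u2\|p\|^2,\qquad\text{and either }u=s\text{ or }\langle\nabla f(y),p\rangle\le\tfrac34\|p\|^2.$$

*If $2\sigma\|\nabla f(x)\|\le\|p\|$, this step satisfies (2) and has the certificate $(u,\ell,u(f(x)-\ell(x)))$.*

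*Proof.* Accept $s$ if it satisfies the first inequality. Otherwise bisect $[0,s]$ until a passing value $u$ and a failing value $u'>u$ differ by at most $1/4$. By the mean value theorem, $\langle\nabla f(x-vp),p\rangle<\|p\|^2/2$ for some $v\in(u,u')$. Smoothness gives the bound at $u$. Both (2) and the case $z=x$ of the certificate follow from the first inequality. ∎

**Lemma A.3.** *A $(\lambda,C)$-leap from $y$ to $x$ satisfies, with $c_0=1/(8C+8)$,*

$$f(y)-f(x)\ge\bar\ell(y)-f(x)\ge c_0r^2/\lambda,\qquad\|\nabla\bar\ell\|\le72r/\lambda,\qquad\|\nabla f(y)\|\le2r.$$

*Proof.* By (3) and (4), $\alpha(\ell(y)-f(x))\ge r^2/4$ and $\alpha\|\nabla\ell\|=r$. Also $\ell_x(y)-f(x)\ge-8r^2/\lambda$ and $\|\nabla\ell_x\|\le8r/\lambda$. Averaging proves the first two claims. The initial gradient step and convexity give $\|\nabla f(y)\|^2/2\le f(y)-f(x)\le\|\nabla f(y)\|r$. ∎

The lower bound needs a smooth maximum. Let $\psi(t)$ equal $1$ on $[0,\frac12]$, $1+\frac12(t-\frac12)^2$ on $[\frac12,\frac32]$, and $t$ on $[\frac32,\infty)$. For $u,v\ge0$, put $N(u,v)=u\psi(v/u)$, with $N(0,v)=v$. This function is convex, being the perspective of $\psi$. Direct calculation shows:

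- $\max\{u,v\}\le N(u,v)\le u+v$;
- $N(u,v)=u$ if $v\le u/2$, and $N(u,v)=v$ if $v\ge3u/2$;
- away from the origin, $N$ is $C^1$, its partial derivatives lie in $[0,1]$, and their sum is at least $1$.

**Lemma A.4.** *If $u$ and $v$ are nonnegative, convex and $L$-smooth functions, then $N(u,v)$ is convex and $17L$-smooth.*

*Proof.* Convexity holds because $N$ is convex and nondecreasing. Nonnegativity gives $\|\nabla u\|^2\le2Lu$ and $\|\nabla v\|^2\le2Lv$. Hence the composition is $C^1$, with zero gradient where $u=v=0$.

Restrict it to a line with unit speed. Off that zero set, its derivative is locally Lipschitz. With $t=v/u$, its second derivative is almost everywhere at most $2L+\psi''(t)(v'-tu')^2/u$. The last term occurs only for $t\le3/2$, where it is at most $(\sqrt3+3/\sqrt2)^2L<15L$. ∎

## B Proofs for Section 4

Throughout, $a$ and a small $\varepsilon>0$ are fixed, $w=\kappa^\varepsilon$, and $\kappa$ is sufficiently large.

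### B.1 Upper Bound in Theorem 4.1

Take $\varepsilon\le a/3$, so that $\sigma\le w^{-3}$. We prove by induction on $j$ that Leap$(\lambda)$ produces a $(\lambda,C^{(j)})$-leap for $1\le\lambda\le w^j$, where $C^{(j)}$ depends only on $j$. Lemma A.1 covers $j\le12$.

For the inductive step, let $C=C^{(j-1)}$, take $c_0$ from Lemma A.3, and set

$$\gamma=c_0/32,\qquad C_1=64/(c_0\gamma^2).$$

A call to Leap$(\lambda)$ uses the constants for the least $j$ with $\lambda\le w^j$. Implied constants below depend only on $j$.

**Lemma B.1.** *Let $w^{12}\le\Lambda\le w^j$ and $\|\nabla f(x)\|\le G$. Then Stage$(\Lambda,G)$ follows a $\sigma$-descent path to a point $x'$ with*

$$\|\nabla f(x')\|\le\max\{G/2,\ \|x'-x\|/\Lambda\}.$$

*Its certificate has weight $O(\Lambda)$ and defect $O(\Lambda^2G^2/w^2)$.*

*Proof.* The case $G=0$ is trivial. We have $\lambda\le\Lambda^{1/4}/w^3$, so the induction hypothesis covers all inner leaps. The parameters satisfy

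$$\nu\le\frac1w,\quad\nu'\le\frac1{w\lambda},\quad M\nu^2\le\frac\lambda w,\quad M\nu'^2\le\frac1{w\lambda},\quad\frac{n\lambda}M=O\Big(\frac1w\Big).\tag{5}$$

In particular, $\ell$ remains a minorant.

*One round.* Put $E=f(x)-\ell(x)$ and $\Psi=E+\frac M2\|p\|^2$. A superscript $+$ marks values after the round. Let $r=\|x^+-y\|$ and $\bar p=\nabla\bar\ell$. Lemma A.3 and $\bar\ell(x)\le f(x)$ give

$$(f-\ell)(x^+)\le(\bar\ell-\ell)(y)-\frac{c_0r^2}\lambda+\|p\|r\le E-u\langle\bar p-p,p\rangle-\frac{c_0r^2}\lambda+\|p\|r.$$

Also $(f-\bar\ell)(x^+)\le72r^2/\lambda$ and $(f-\ell_y)(x^+)\le r^2/2$. By (5),

$$E^+\le(f-\ell)(x^+)+O\big(r^2/(w\lambda)\big).$$

Next expand $\|p^+\|^2$, using $M\nu=u$, Lemmas A.2 and A.3, and (5):

$$\frac M2\|p^+\|^2\le\frac M2\|p\|^2+u\langle\bar p-p,p\rangle-\frac{M\nu'}4\|p\|^2+O\Big(\frac{r^2}{w\lambda}+\lambda\|p\|^2\Big).$$

The inner products cancel when we add. Since $\|p\|r\le c_0r^2/(4\lambda)+\lambda\|p\|^2/c_0$, we obtain

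$$\Psi^+\le\Psi-\frac{c_0r^2}{2\lambda}-\frac{M\nu'}4\|p\|^2+O(\lambda\|p\|^2).$$

The last term is $O(\lambda\Psi/M)$, and initially $\Psi\le MG^2/2$. The last bound in (5) now gives, throughout the stage,

$$\Psi\le MG^2,\qquad\sum_{\text{rounds}}\Big(\frac{c_0r^2}{2\lambda}+\frac{M\nu'}4\|p\|^2\Big)\le MG^2.\tag{6}$$

*Counting rounds.* Every executed round starts with $\|p\|>\gamma G$. By (6), there are $O(ws)=O(\sqrt\Lambda/w)$ blocked rounds.

A paused round, unless it is the first round, follows a leap with $r\ge\lambda\gamma G/(16\sigma)$, by (4). So the number of paused rounds is at most $1+O(M\sigma^2/\lambda)=1+O(\sqrt\Lambda/w^3)$.

If all $n$ rounds are executed, at least half of them are therefore full, and $f$ falls by at least $ns\gamma^2G^2/4$. Convexity at the starting point then gives $\|x'-x\|\ge16\Lambda G/c_0$.

*The final leap.* Let $\Lambda'=\Lambda/w$, and let $r$ now be the displacement of the final leap. Since $\ell\le f$, Lemma A.3 gives $c_0r^2/\Lambda'\le E+\|p\|r$. Here $E\le MG^2\le\Lambda'G^2/w^2$, so

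$$\|\nabla f(x')\|\le8r/\Lambda'\le8\|p\|/c_0+O(G/w).$$

After an early stop, this is at most $G/2$. Otherwise $\|p\|\le\sqrt2G$ makes it at most $16G/c_0\le\|x'-x\|/\Lambda$.

*The certificate.* The total weight is at most $ns+Cn\lambda+C\Lambda'=O(\Lambda)$. The line searches contribute a defect of at most $nsMG^2$. The inner leaps contribute $O(\lambda MG^2)$ by (6), and the final leap contributes $O(\Lambda'^2G^2)$. Each of these is $O(\Lambda^2G^2/w^2)$. ∎

**Completing the induction.** By Lemmas A.1 and B.1, Leap maintains $\|\nabla f(x)\|\le2R/\Lambda$. Its total weight is $O(\lambda)$. It runs $O(\log w)$ stages, so its total defect satisfies $\delta\le R^2/32$ for the final $R$.

Let $r$ be the displacement of the whole leap. Apply (3) to an initial part of the path, with $z$ the endpoint of the whole leap. The left side is nonnegative. Hence the starting point and the ends of all stages and of the initial gradient run lie within $\sqrt{r^2+2\delta}$ of $z$. This gives $R^2\le4(r^2+2\delta)$, so $R^2\le16r^2/3$, and (4) follows.

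**Accuracy.** Run Leap$(64\kappa)$ from a point with error $\Delta$. Strong convexity gives $r^2\le8\kappa\Delta$. The final error is at most $\frac\kappa2\big(8r/(64\kappa)\big)^2\le\Delta/16$.

**Cost.** Let $S(\lambda)$ be the largest number of steps in a leap with parameter at most $\lambda\le64\kappa$. Put $\lambda'=\max\{1,\sigma\lambda^{1/4}\}$. For $\lambda>w^{12}$,

$$S(\lambda)\le2w^{12}+\log_2\lambda\,\big(O(w^2\sqrt\lambda)\,S(\lambda')+S(\lambda/w)\big).$$

Unrolling the last term $O(1/\varepsilon)$ times gives $S(\lambda)\le w^{13}\sqrt\lambda\,S(\lambda')$. This bound also holds for $\lambda\le w^{12}$, and $S(1)=1$.

Starting at $64\kappa$, the map $\lambda\mapsto\lambda'$ reaches $1$ after a number of iterations bounded in terms of $a$ alone. Therefore

$$S(64\kappa)\le w^{O_a(1)}\Phi_{1/\sigma}(64\kappa)\le\kappa^{e(a)+O_a(\varepsilon)}.$$

Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

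### B.2 Lower Bound in Theorem 4.1

Put $K=w^2/\sigma$. The symbol $A\ge1$ denotes a quantity bounded by a power of $\log\kappa$ that depends only on $a$. It may change between occurrences. Every fixed power of $A$ is $o(w)$.

#### The instance

We build a rooted tree. A node $c$ at depth $i$ has a size $\kappa_c\ge1$ and parameters

$$G_c=K^i,\qquad D_c=G_c\kappa_c,\qquad H_c=G_cD_c.$$

These are the slope, length and height of its wall. The root $o$ has size $\kappa/w^2$.

If $\kappa_c<K^4$, then $c$ is a leaf and $m_c=\lfloor\sqrt{\kappa_c}\rfloor$. Otherwise $c$ is internal and $m_c=1$. The *scales* of an internal node are the numbers $l=2^kl_c\le\bar l_c$ with integer $k\ge0$, where

$$l_c=G_cK^{2/3}\kappa_c^{1/3},\qquad\bar l_c=wG_c\sqrt{\kappa_c}.$$

Note that $l_c\le G_c\sqrt{\kappa_c}$. For each scale $l$ and each integer $1\le j\le2D_c/l$, the node has a child $d=(l,j)$ of size $\kappa_d=(l/l_c)^{3/2}$. With $\eta_d=\sqrt{l/D_c}$, we have

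$$D_d=\eta_dl,\qquad\sum_{d\text{ child of }c}\eta_d^2\le A,\qquad\kappa_d\le w^{3/2}\kappa_c^{1/4}/K\le\kappa_c^{1/4}.\tag{7}$$

Internal nodes have size at least $\kappa^{4a}$, so the depth $h$ of the tree is bounded in terms of $a$.

Every node $d$ owns a block of coordinates $x_d\in\mathbb R^{m_d}$. Every non-root node also owns a block $y_d\in\mathbb R^{m_d}$. The *age* of a child $d=(l,j)$ of $c$ is $\tau_d=x_c/l-j$, and the root has age $3$. Set $\rho_d=D_d/\sqrt{m_d}$ and

$$s_d=\big(\rho_d(\tau_d-r/m_d)\big)_{0\le r<m_d}.$$

The *wall* of $d$ is

$$W_d=\max\Big\{\langle\omega,s_d-x_d\rangle-\tfrac12\|\omega\|^2:\ \omega\ge0,\ \textstyle\sum_r\omega_r\le G_d\sqrt{m_d}\Big\}.$$

It is a nonnegative, convex, $1$-smooth function of $s_d-x_d$. Its gradient is the maximizer, which has the form $(s_d-x_d-\zeta\mathbf 1)_+$ with $\zeta\ge0$. Moreover, $W_d\le\frac12\|(s_d-x_d)_+\|^2$. If $x_d=0$, then $W_d\le(\tau_d)_+H_d$.

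For non-root nodes, define

$$U_d=\|(s_d-y_d)_+\|^2,\qquad Z_d=\|(2s_d-13\rho_d\mathbf 1-x_d)_+\|^2,\qquad Q=\sum_{d\ne o}(U_d+Z_d).$$

The term $U_d$ will conceal the wall from function-value queries. The term $Z_d$ will dominate it once the method has passed it.

The adversary will mark some nodes as *chosen*, starting with the root. For $i\ge1$, let $V_i$ be the sum over nodes $d$ of depth $i$ of $N(U_d,W_d)$ if $d$ is chosen, and of $U_d$ otherwise. With $b=8^{h+1}$, set

$$P_h=Q,\qquad P_{i-1}=N\big(b^{h-i+1}Q,\ V_i+P_i\big)\quad(1\le i\le h),\qquad\varphi=W_o+P_0.$$

The bounds on $N$ give

$$Q\le\varphi-\sum_{d\text{ chosen}}W_d\le AQ.\tag{8}$$

The objective is

$$f(\theta)=\varphi(\mathbf O^\top\theta)+\tfrac\mu2\|\theta\|^2,\qquad\mu=w/\kappa,$$

where $\mathbf O$ has orthonormal columns.

By (7), the affine map from the coordinates to all arguments of the $W_d,U_d,Z_d$ has a linear part of norm at most $A$. Different summands of $V_i$ use different arguments. Lemma A.4 therefore shows that $\varphi$ is convex and $A$-smooth. So $f/w$ satisfies Assumption 1. Scaling affects neither (2) nor relative errors, and we work with $f$.

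At the origin, $f=W_o\le3H_o$. Now set $x_o=s_o$, and then $y_d=(s_d)_+$ and $x_d=2(s_d)_+$ down the tree. This gives a zero of $\varphi$. Since $\|(s_d)_+\|\le\eta_dx_c$, its norm is at most $AD_o$. Consequently

$$0\le f^*\le H_o/10,\qquad\mu\|\theta\|\le1\ \text{ whenever }f(\theta)\le f(0).\tag{9}$$

Call $d$ *solved* if every entry of $x_d$ is at least $\rho_d$. If $d$ is unsolved and $\tau_d\ge3$, some entry of $s_d-x_d$ is at least $\rho_d\ge G_d\sqrt{m_d}$. The constraint on $\sum_r\omega_r$ is then tight, and

$$W_d\ge H_d/2,\qquad\|\omega\|\ge G_d.\tag{10}$$

**Lemma B.2.** *Suppose $f(\theta)\le f(0)$. Then $\|\nabla f(\theta)\|\ge\sqrt Q/A-1$. If a chosen non-root node $d$ is unsolved and has age at least $3$, then also $\|\nabla f(\theta)\|\ge G_d/A$.*

*Proof.* Regard $\varphi$ as a nondecreasing function of the affine arguments. Let $\xi_d\ge0$ be its gradient in the argument of $U_d$. Let $\chi_d\ge0$ be the sum of its gradients in the arguments of $Z_d$ and $W_d$. Then $\nabla_{y_c}\varphi=-\xi_c$, and

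$$\|\nabla_{x_c}\varphi+\chi_c\|\le\sum_{d\text{ child of }c}\eta_d\big(\|\xi_d\|+2\|\chi_d\|\big).$$

Apply Cauchy–Schwarz and (7) one depth at a time, starting at the bottom. This gives $\|(\xi,\chi)\|\le A\|\nabla\varphi\|$.

The partial derivatives of $N$ sum to at least $1$, so $Q$ has coefficient at least $1$ in the chain rule. Hence $\|(\xi,\chi)\|\ge2\sqrt Q$. With (9), this proves the first claim.

If $W_d\ge\frac32b^hQ$, every occurrence of $N$ enclosing $W_d$ has derivative $1$ in its second argument. Then $\|\chi_d\|\ge G_d$ by (10). Otherwise (10) gives $Q\ge G_d^2/A$. In both cases the second claim follows, because $G_d\ge K\gg A$. ∎

#### The adversary

Fix a method and a horizon. Take the dimension larger than the number of coordinates plus the total number of queries.

Initially all coordinates are *hidden*. To *reveal* one is to assign its column of $\mathbf O$, orthogonal to all queries so far and to all assigned columns. The remaining columns are assigned in the same way at the end. Thus a coordinate equals zero at every query made while it is hidden.

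Each chosen internal node $c$ has a *frontier* $F_c$, initially $0$. At a new iterate, the adversary does the following.

1. For each chosen internal $c$ with $J=x_c-F_c>0$, it records a *jump* of size $J$. If $x_c\le D_c$ and some scale satisfies $10l\le J<20l$, it chooses the child of that scale whose age lies in $[4,5)$. Whether or not it chooses a child, it increases $F_c$ by $2J$.
2. It reveals every hidden coordinate in which $\nabla\varphi$ is nonzero, and answers the query.

Function-value queries are answered using the currently chosen nodes.

Induction over time gives the following fact, since all terms involved vanish near the iterate.

> **(H)** If the age of $d$ has been negative at every iterate so far, all coordinates of $d$ and of its descendants are hidden.

The frontier bounds all earlier values of $x_c$. A newly chosen child $d=(l,j)$ has $jl>x_c-5l\ge F_c+5l$, where $F_c$ is the old frontier. Its age was therefore negative at all earlier iterates.

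Choosing $d$ changes no earlier answer. At every earlier query $x_d=y_d=0$, so $W_d\le U_d/2$ and $N(U_d,W_d)=U_d$. Near every earlier iterate, both terms vanish. Hence the transcript is that of the final objective, and all its steps satisfy (2). At any iterate we may also ignore nodes that are chosen later.

The rule has two further consequences.

- Whenever $x_c$ is at least a value $F$ of the frontier, every child chosen by the time the frontier reached $F$ has age at least $14$.
- The chosen children of $c$ satisfy $\sum\eta_d^2\le1$ and $(j+14)l\le2D_c$. Indeed, their jumps cover disjoint subintervals of $[0,D_c]$, each of length at least $10l$.

Call an iterate *$c$-regular* if every non-root node on the path from $o$ to $c$ is the latest chosen child of its parent and has age in $[3,6]$. For internal $c$, let

$$B_c=\tfrac\mu2\|\theta\|^2+\sum_{d\text{ on the path from }o\text{ to }c}W_d.$$

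This function is $5G_c$-Lipschitz on $\{\mu\|\theta\|\le1\}$. By (8), $f-B_c\ge Q$.

**Lemma B.3.** *Let $c$ be internal. At a $c$-regular iterate where all chosen children of $c$ have age at least $14$, the chosen walls off the path to $c$ sum to at most $8^hQ$. In particular, $f-B_c\le AQ$.*

*Proof.* For a chosen node $d$ off the path, put $\delta_d=\|(\max\{s_d,13\rho_d\mathbf 1\}-x_d)_+\|$, with the maximum taken coordinatewise. Then

$$W_d\le\delta_d^2/2,\qquad\delta_d\le\sqrt{Z_d}+2D_d(14-\tau_d)_+.$$

If the parent of $d$ is on the path, then $\tau_d\ge14$, by hypothesis or by the first consequence above. If its parent $c'$ is off the path, then

$$D_d(14-\tau_d)_+=\eta_d\big((j+14)l-x_{c'}\big)_+\le\eta_d\delta_{c'}.$$

Let $\Delta_i$ be the sum of $\delta_d^2$ over these nodes at depth $i$. We have shown $\Delta_i\le2Q+8\Delta_{i-1}$, and $\Delta_0=0$. Summing over $i$ proves the first claim, and (8) gives the second. ∎

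#### The recursion

**Lemma B.4.** *Let $c$ have depth $i$, be chosen at time $t_0$, and first be solved at time $t_1$. For the root, take $t_0=0$. If all iterates in $[t_0,t_1)$ are $c$-regular, then*

$$t_1-t_0\ge\tfrac12(80w)^{i-h}\,\Phi_K(\kappa_c).$$

*Proof.* We use induction from the leaves upward. Write $G,D,H$ for $G_c,D_c,H_c$, and $f_t=f(\theta_t)$.

*Leaves.* While $\tau_c\le6$, the term $Z_c$ reveals no hidden entry of $x_c$. Two entries of $s_c-x_c$ at hidden positions differ by at least $\rho_c/m_c\ge G\sqrt{m_c}$. The maximizer $\omega$ therefore cannot be positive at both. Each iterate reveals at most one entry of $x_c$, so $t_1-t_0\ge m_c\ge\sqrt{\kappa_c}/2$.

Now let $c$ be internal.

*Step 1: the available decrease is small.* We find a time $t_*$, preceding all jumps of $c$, such that

$$Q(\theta_t)\le AH,\qquad f_{t_*}-f_t\le AH\qquad(t_*\le t\le t_1).\tag{11}$$

For the root, take $t_*=0$. Otherwise let $t_*\in[t_0,t_1)$ be the time at which $x_c$ is revealed. At that time $x_c=0$, no child of $c$ is chosen, and only $W_c$ can contribute to $\partial\varphi/\partial x_c$. The second argument of $P_{i-1}$ must therefore have a positive coefficient. By the properties of $N$ and Lemma B.3,

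$$\tfrac12b^{h-i+1}Q\le V_i+P_i\le(3b^{h-i}+8^h)Q+W_c.$$

Hence $Q\le W_c\le6H$. Let $B=B_{c'}$, where $c'$ is the parent of $c$. Lemma B.3 now gives $(f-B)(\theta_{t_*})\le AH$.

By (2) and Lemma B.2, each step starting in $[t_*,t_1)$ decreases $f$ by at least $\sigma G/A$ per unit length. The function $B$ is $(5G/K)$-Lipschitz, and $\sigma K=w^2$. So $B$ changes by at most half the decrease of $f$. Using $Q\le f-B$, we get

$$Q(\theta_t)+\tfrac12(f_{t_*}-f_t)\le(f-B)(\theta_{t_*}),$$

which proves (11).

*Step 2: a jump makes $Q$ large.* Consider the jumps of $c$ up to the first one that brings its frontier to at least $D$. This happens by time $t_1$, and the sizes of these jumps sum to at least $D/2$.

Suppose one of them has size $J\ge10l_c$ and starts from frontier $F<D$. Put $J'=\min\{J,D\}$. At least $0.4J'/l_c$ children $(l_c,j)$ have $F<jl_c\le F+J'/2$. By (H), each has $y_d=0$ at the landing point. Each therefore has $U_d\ge D_d^2(\tau_d-1)^2\ge(l_c/D)(0.4J')^2$, and so

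$$Q\ge J'^3/(16D).\tag{12}$$

By (11), $J'^3\le AD^3/\kappa_c$. Since $\kappa_c\ge w^8$, this forces $J=J'\le D/8$. Jumps smaller than $10l_c$ also have size at most $D/8$.

To each of these jumps except the last, associate the time interval from it to the next jump. During this interval $x_c$ advances by more than $J$. Call the jump *costly* if $f$ falls by at least $wGJ$ over its interval. By (11), costly jumps have total size at most $AD/w\le D/8$. The other jumps, excluding the last, thus have total size at least $D/4$.

*Step 3: jumps with $J>10\bar l_c$ are costly.* At the landing point, (12) gives $f-B_c\ge Q\ge w^2GJ$. Suppose the jump is not costly.

As long as the path since landing has length less than $J$, the coordinate $x_c$ exceeds the old frontier. No child was chosen at this jump, so Lemma B.3 applies and gives

$$AQ\ge f-B_c\ge(w^2-w-5)GJ.$$

By Lemma B.2, these iterates have

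$$\|\nabla f\|\ge\sqrt{GJ}\ge G\kappa_c^{1/4}\ge KG.$$

The path reaches length $J$ within the interval. By (2), $f$ then has fallen by at least $\sigma KGJ=w^2GJ$, a contradiction.

*Step 4: the remaining jumps take many steps.* Consider a jump that is not costly. If $J\ge10l_c$, then Step 3 shows that a child $d$ of some scale $l>J/20$ was chosen. Let $t'$ be the first later time at which $d$ is solved or has age outside $[3,6]$. This is no later than the next jump, and all iterates from the landing until just before $t'$ are $d$-regular.

If $d$ were unsolved at $t'$, the path would have length at least $l$. By Lemma B.2 and (2), $f$ would fall by at least $\sigma KGl/A\ge wGJ$, and the jump would be costly. So $d$ is solved at $t'$. By induction, the interval has at least

$$\tfrac12(80w)^{i+1-h}\,\Phi_K\big((l/l_c)^{3/2}\big)$$

steps. If $J<10l_c$, the same bound holds with $l=l_c$, because every interval has at least one step.

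The two monotonicity properties of $\Phi_K$ give

$$\frac{\Phi_K((l/l_c)^{3/2})}{l}\ge\frac{\Phi_K((\bar l_c/l_c)^{3/2})}{\bar l_c}\ge\frac{\Phi_K(\kappa_c^{1/4}/K)}{wG\sqrt{\kappa_c}}=\frac{\Phi_K(\kappa_c)}{wD}.$$

By Step 2, the values of $l$ for these intervals sum to at least $D/80$. Adding their durations proves the lemma. ∎

While the root is unsolved, (9) and (10) give

$$f(\theta_t)-f^*\ge0.4H_o>(f(0)-f^*)/10.$$

Every iterate is $o$-regular. Lemma B.4 therefore yields

$$T(\kappa,\kappa^{-a})\ge\tfrac12(80w)^{-h}\,\Phi_K(\kappa/w^2)\ge\kappa^{e(a+2\varepsilon)-O_a(\varepsilon)}.$$

The function $e$ is continuous, so letting $\varepsilon\to0$ completes the proof of Theorem 4.1. ∎

### B.3 Proof of Corollary 4.2

The quantity $T(\kappa,\sigma)$ is monotone in $\sigma$, and $e$ is continuous. Constant factors in $\sigma$ therefore do not affect the exponent. The lower bound follows because (1) implies (2) with $\sigma=\kappa^{-a}/2$.

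For the upper bound, run Algorithm 1 with $\sigma=\sqrt{1-\beta^2}=\Theta(\kappa^{-a/2})$, omitting null steps. Let $v\ne0$ be a step from a point with gradient $g$. By convexity and (2), the cosine $\chi$ of the angle between $v$ and $-g$ is at least $\sigma$. Set

$$L_t=(2\chi-\sigma)\|g\|/\|v\|,\qquad\hat g_t=-L_tv-g.$$

Then $\|\hat g_t\|^2=(1-\sigma(2\chi-\sigma))\|g\|^2\le\beta^2\|g\|^2$. The decrease required in (1) equals $\sigma\|g\|\|v\|/2$, which (2) provides. ∎
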